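\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Sufficient Conditions for Time Division to Achieve the Capacity Region
of Two-Way Channels Whose Shannon Bounds Differ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sufficient conditions are given under which time division achieves the
whole capacity region of a discrete memoryless two-way channel (TWC) with
conditionally independent outputs. Both require links of large capacity per
channel use. Neither requires symmetry or the equality of Shannon's inner and
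outer bounds. They determine the capacity region of every half-duplex TWC built
from two links with positive capacities and transition probabilities, provided
that the users switch between talking and listening only at the boundaries of
sufficiently long packets. Among TWCs with conditionally independent outputs,
they also yield the capacity region on a nonempty open set where Shannon's outer
bound is loose. The noise requirement of the first condition cannot be dropped:
on certain nearly noiseless half-duplex channels an adaptive code beats time
division, although no non-adaptive code does.
\end{abstract}

\section{Introduction}
The users of a two-way channel (TWC) may adapt their inputs to the outputs they
have already seen, and this has kept the capacity region unknown since Shannon
introduced the model \cite{Shannon}. Nearly all solved cases are solved by
showing that Shannon's inner bound, which uses independent inputs, meets his
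outer bound, which allows dependent ones. This is so for Gaussian TWCs
\cite{Han}, discrete additive-noise TWCs \cite{Song} and injective
semi-deterministic TWCs \cite{CVA}. Weng, Song, Alajaji and Linder
\cite{WSAL18,WSAL19} gave general conditions of this kind by treating a TWC as
two one-way channels with state. Sharper outer bounds appear in \cite{ZBS,HW},
and Hekstra and Willems \cite{HW} used theirs to show that the inner bound is
tight for a class of single-output TWCs.

These results leave open a basic case: the half-duplex TWC, in which a user
hears nothing while talking. The obvious strategy is to take turns. Shannon
proved this optimal for his push-to-talk channel \cite{Shannon}, which was
generalized in \cite{PTT}. In that channel a silent user produces uniform noise,
so silence says nothing. On most links, however, silence can be recognized, and
the choice of when to be silent then carries information \cite{Kramer}. The
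users may deliberately depart from a fixed schedule and use adaptation to
coordinate their departures. Shannon's outer bound cannot rule this out, because
it credits both users whenever both are silent.

In this paper we prove that time division is nevertheless exactly optimal for a
large class of TWCs with finite alphabets and conditionally independent outputs.
Theorem~\ref{thm:noise} applies when the links have large capacity and are noisy
in a sense measured by a R\'enyi divergence. It also tolerates a little hearing
while talking. Theorem~\ref{thm:gap} applies to half-duplex channels of large
capacity on which silence is slightly worse than a capacity-achieving letter.
The main consequences are as follows.
\begin{itemize}
\item Take any two links with positive capacities and positive transition
probabilities, and let the users switch modes only between packets. For all
sufficiently long packets, the capacity region is the time-division triangle
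(Theorem~\ref{thm:packet}). This is an equality at finite packet length.
\item Among TWCs with conditionally independent outputs, there is a nonempty
open set on which Shannon's inner bound is tight and his outer bound is not
(Theorem~\ref{thm:open}). We know of no earlier family with this property.
\item For $q$-ary symmetric links with $q$ large, adaptation is useless at one
noise level and strictly useful at a lower one, although the inner bound is the
time-division triangle at both (Theorem~\ref{thm:sharp}).
\end{itemize}

The converse starts from dependence balance with an adaptively chosen auxiliary
output, an idea due to Hekstra and Willems \cite{HW}. See \cite{TU} for versions
with several outputs and \cite{GN} for auxiliary receivers in general. The new
step is the choice of the auxiliary output. During a collision it imitates the
symbol that was lost, but with slightly more noise. This lowers the information
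credited to one user to first order, and reveals the collision to the other user
only to second order.

Section~II sets up the model and records what Shannon's bounds say about time
division. Section~III proves the two conditions. Section~IV compares them with
Shannon's bounds and gives examples, and Section~V concludes.

\section{Preliminaries}
All alphabets are finite and logarithms are natural. Throughout, the outputs are
conditionally independent given the inputs:
\[
P_{Y_1,Y_2|X_1,X_2}(y_1,y_2|x_1,x_2)=W_1(y_1|x_1,x_2)\,W_2(y_2|x_1,x_2).
\]

\begin{definition}
In an $(N,R_1,R_2)$ code, the messages $M_1$ and $M_2$ are independent, and
$M_j$ is uniform on $\lceil e^{NR_j}\rceil$ values. At time $i$, user~$j$ sends
a function $X_{j,i}$ of $(M_j,Y_j^{i-1})$. At the end it estimates the other
message from $(M_j,Y_j^N)$. The capacity region $\cC$ is the closure of the set
of rate pairs for which the average error probability can be made to vanish as
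$N\to\infty$.
\end{definition}

Each input distribution defines the rectangle $R_1\le I(X_1;Y_2|X_2)$,
$R_2\le I(X_2;Y_1|X_1)$. Let $\cC_I$ and $\cC_O$ be the closed convex hulls of
these rectangles over product distributions and over all distributions,
respectively. Shannon \cite{Shannon} showed that
$\cC_I\subseteq\cC\subseteq\cC_O$, and $\cC_I$ is the region attainable without
adaptation.

Fix a letter $0$ in each input alphabet. A user \emph{listens} when it sends $0$
and \emph{talks} otherwise. A \emph{collision} occurs when both talk. The two
\emph{links} are the one-way channels
\[
V_1(\cdot|x_1)\triangleq W_2(\cdot|x_1,0),\qquad
V_2(\cdot|x_2)\triangleq W_1(\cdot|0,x_2).
\]
Let $C_j$ and $Q_j$ be the capacity and the capacity-achieving output
distribution of $V_j$. We assume that $C\triangleq\min(C_1,C_2)>0$. Time
division achieves the triangle
\[
\cT\triangleq\{(R_1,R_2)\in[0,\infty)^2: R_1/C_1+R_2/C_2\le1\}\subseteq\cC_I .
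\]
By the Kuhn--Tucker conditions \cite{Gallager},
\begin{equation}\label{eq:kkt}
D(V_j(\cdot|x)\|Q_j)\le C_j\quad\text{for all }x,
\end{equation}
with equality on the support of any capacity-achieving input. The value of
silence as a signal is measured by
$d_j\triangleq D(V_j(\cdot|0)\|Q_j)\in[0,C_j]$. What a user can hear while
talking is measured by
\[
\eta\triangleq\frac1C\max_{x_1\ne0,\,x_2\ne0}
\Big[D\big(W_1(\cdot|x_1,x_2)\|W_1(\cdot|x_1,0)\big)
+D\big(W_2(\cdot|x_1,x_2)\|W_2(\cdot|0,x_2)\big)\Big].
\]
We call the TWC \emph{half-duplex} if $\eta=0$.

\begin{definition}
For $j=1,2$, let $L_j$ be a discrete memoryless channel of positive capacity,
with input alphabet $\mathcal{A}_j$ and an idle letter $o_j\in\mathcal{A}_j$.
The \emph{$n$-packet channel} is the half-duplex TWC with input alphabets
$\{0\}\cup\mathcal{A}_j^n$ and links
\[
V_j(\cdot|x^n)=\prod_{i=1}^nL_j(\cdot|x_i),\qquad
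V_j(\cdot|0)=\prod_{i=1}^nL_j(\cdot|o_j),
\]
in which a talking user receives a uniformly random output.
\end{definition}

We use four standard facts. First, for any distributions $R_u$ for which the
terms are finite,
\begin{equation}\label{eq:golden}
I(X;Y|U)=\EE\,D(P_{Y|X,U}\|R_U)-\EE\,D(P_{Y|U}\|R_U).
\end{equation}
Second, data processing and $(1-t)\ln(1-t)\ge-t$ give, for any event $\cE$,
\begin{equation}\label{eq:event}
D(P\|R)\ge P(\cE)\ln\frac{P(\cE)}{eR(\cE)}.
\end{equation}
Third, the binary entropy satisfies $t\ln(1/t)\le h(t)\le t\ln(e/t)$, and the
upper bound increases on $[0,1]$. Fourth, for $\nu>0$ and $\alpha=\nu/(1+\nu)$,
the R\'enyi divergence
$D_\alpha(V\|Q)=\frac1{\alpha-1}\ln\sum_yV(y)^\alpha Q(y)^{1-\alpha}$
satisfies \cite{vEH}
\begin{equation}\label{eq:renyi}
D_\alpha(V\|Q)=\min_{\tilde V}\big[D(\tilde V\|Q)+\nu D(\tilde V\|V)\big],
\end{equation}
where the minimizer is proportional to $V^\alpha Q^{1-\alpha}$.

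We next record what follows from Shannon's bounds alone.

\begin{proposition}\label{prop:shannon}
\begin{itemize}
\item[(a)] If $\eta=0$ and $d_1/C_1+d_2/C_2\le1$, then $\cC_O=\cT$.
\item[(b)] If $d_1/C_1+d_2/C_2>1$, then $\cC_O\ne\cT$.
\item[(c)] Suppose that a capacity-achieving input of $V_1$ gives mass $\pi>0$
to the letter $0$, and that $\pi D(V_2(\cdot|x)\|V_2(\cdot|0))>C_2$ for some
$x$. Then $\cC_I\ne\cT$. The same holds with the users exchanged.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) By \eqref{eq:kkt} and \eqref{eq:golden},
$I(X_1;Y_2|X_2)\le C_1\Pr\{X_1\ne0,X_2=0\}+d_1\Pr\{X_1=X_2=0\}$.
Divide by $C_1$ and add the corresponding bound for the other direction.

(b) Let $P_j^*$ achieve $C_j$, and let $\delta_x$ be the point mass at $x$. Use
the input distribution
$\frac{1-\tau}2P_1^*\times\delta_0+\frac{1-\tau}2\delta_0\times P_2^*
+\tau\,\delta_0\times\delta_0$.
By \eqref{eq:golden}, the input $(1-t)P_1^*+t\delta_0$ yields mutual information
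$(1-t)C_1+td_1-O(t^2)$ on $V_1$. Since $I(X_1;Y_2|X_2)$ is concave and
nonnegative in the input distribution, it is at least
$\frac{1-\tau}2C_1+\tau d_1-O(\tau^2)$. The other direction is similar, and the
resulting pair lies outside $\cT$ for small $\tau>0$.

(c) Let user~1 use the given input and let user~2 use
$(1-\tau)\delta_0+\tau\delta_x$. Then $I(X_1;Y_2|X_2)\ge(1-\tau)C_1$ and
\[
I(X_2;Y_1|X_1)\ge
\pi\tau D\big(V_2(\cdot|x)\,\|\,(1-\tau)V_2(\cdot|0)+\tau V_2(\cdot|x)\big),
\]
which exceeds $\tau C_2$ for small $\tau>0$.
\end{IEEEproof}

In particular, if silence is a capacity-achieving letter of both links, then
$d_j=C_j$ and Shannon's outer bound never certifies time division.

\section{Conditions for the Optimality of Time Division}
Let $S_j\triangleq\one\{X_j\ne0\}$ be the mode of user~$j$. For an input
distribution $P$, put
\[
a\triangleq\Pr\{S_1=S_2=0\},\qquad b\triangleq\Pr\{S_1=S_2=1\},\qquad
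c\triangleq\Pr\{S_1=0,S_2=1\}.
\]
Also put $s\triangleq a+b$ and $w\triangleq b+c=\Pr\{S_2=1\}$. User~1 talks
alone with probability $1-s-c$. All hypotheses below are symmetric in the users,
so when treating a given $P$ we label the users so that
\begin{equation}\label{eq:wlog}
c\le1-s-c .
\end{equation}

An \emph{observer} is a finite random variable $Z$, generated from
$(X_1,X_2,Y_1,Y_2)$, with two properties. The output of a listening user can be
read from $Z$. Given the inputs, the outputs of the talking users are jointly
independent of $Z$. For an observer, define
\begin{align}
\Delta&\triangleq I(X_1;X_2|Z)-I(X_1;X_2)\nonumber\\
&=I(X_1;Z|X_2)-I(X_1;Z)=I(X_2;Z|X_1)-I(X_2;Z),\label{eq:Delta}
\end{align}
and, for $\mu\ge0$,
\[
\Phi_\mu(P,Z)\triangleq\frac{I(X_1;Z|X_2)}{C_1}+\frac{I(X_2;Z|X_1)}{C_2}
+\frac\mu C\,\Delta+(1+\mu)\eta b .
\]
The first lemma is the dependence balance argument of \cite{HW} in the form we
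need.

\begin{lemma}\label{lem:db}
Fix $\mu,\lambda\ge0$, with $\lambda=0$ unless $\eta=0$. If for every input
distribution $P$ there is an observer with $\Phi_\mu(P,Z)\le1+\lambda(b-a)$,
then $\cC=\cT$.
\end{lemma}
\begin{IEEEproof}
Consider a sequence of codes with vanishing error probability. Alongside a code,
generate $Z_1,Z_2,\dots$ recursively. Given $T_i\triangleq Z^{i-1}=t$, produce
$Z_i$ from the inputs and outputs at time $i$, using the observer that the
hypothesis supplies for $P_{X_{1,i},X_{2,i}|T_i=t}$. The code itself is
unaffected. A bar will denote the average of a single-letter quantity over $i$
and $T_i$.

Let $J_1\triangleq I(X_1;Y_2|X_2,Z)$ and $J_2\triangleq I(X_2;Y_1|X_1,Z)$. A
listening user contributes nothing to these terms. For a talking user, apply
\eqref{eq:golden} with the output distribution that it would have if the other
user were silent. This gives
\begin{equation}\label{eq:J}
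J_1+J_2\le\eta Cb .
\end{equation}

Put $A_i\triangleq(M_1,Y_1^{i-1})$ and $B_i\triangleq(M_2,Y_2^{i-1})$. These
determine $X_{1,i}$ and $X_{2,i}$, respectively. Given the two inputs and $T_i$,
the triple $(Y_{1,i},Y_{2,i},Z_i)$ is independent of $(A_i,B_i)$. Hence, by
Fano's inequality,
\[
NR_1-o(N)\le\sum_iI(M_1;Y_{2,i},Z_i|B_i,T_i)
\le\sum_iI(X_{1,i};Y_{2,i},Z_i|X_{2,i},T_i).
\]
Treating $R_2$ in the same way, we obtain
\begin{equation}\label{eq:rates}
R_1\le\overline{I(X_1;Z|X_2)+J_1}+o(1),\qquad
R_2\le\overline{I(X_2;Z|X_1)+J_2}+o(1).
\end{equation}

Next, omit the time index on inputs, outputs and $Z$. Then
\begin{align*}
&I(A_{i+1};B_{i+1}|T_{i+1})-I(A_i;B_i|T_i)\\
&\quad=H(Y_1,Z|A_i,T_i)+H(Y_2,Z|B_i,T_i)-H(Y_1,Y_2,Z|A_i,B_i,T_i)-H(Z|T_i)\\
&\quad\le H(Y_1,Z|X_1,T_i)+H(Y_2,Z|X_2,T_i)-H(Y_1,Y_2,Z|X_1,X_2,T_i)-H(Z|T_i).
\end{align*}
For an observer, $I(Y_1;Y_2|X_1,X_2,Z)=0$, so the last line is the mean over
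$T_i$ of $\Delta+J_1+J_2$. The left side telescopes, and $I(M_1;M_2)=0$. Thus
\begin{equation}\label{eq:balance}
0\le\overline{\Delta+J_1+J_2}.
\end{equation}
Divide the two bounds in \eqref{eq:rates} by $C_1$ and $C_2$, add $\mu/C$ times
\eqref{eq:balance}, and use \eqref{eq:J}. The result is
\begin{equation}\label{eq:first}
R_1/C_1+R_2/C_2\le1+\lambda(\bar b-\bar a)+o(1).
\end{equation}
This proves the lemma if $\lambda=0$.

If $\eta=0$, a talking user hears nothing, so
$I(X_{1,i};Y_{2,i}|X_{2,i})\le C_1\Pr\{X_{2,i}=0\}$, and similarly in the other
direction. The Fano argument above, without $Z$, then gives
$R_1/C_1+R_2/C_2\le1+\bar a-\bar b+o(1)$. Adding $\lambda$ times this inequality
to \eqref{eq:first} completes the proof.
\end{IEEEproof}

The simplest observer announces both modes. It suffices unless one user is
almost certain to talk alone.

\begin{lemma}\label{lem:hard}
Let $C\ge64$, $\mu\ge2$ and $\delta\triangleq e^{-C/8}$. Unless
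\begin{equation}\label{eq:corner}
s<e\delta^2\quad\text{and}\quad w<2C\delta^2,
\end{equation}
there is an observer with $\Phi_\mu(P,Z)\le1-s/2+(1+\mu)\eta b$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ consist of $(S_1,S_2)$ and the outputs of the listening users. Since
$s=\Pr\{S_1=S_2\}$, both $H(S_1|S_2)$ and $H(S_2|S_1)$ are at most $h(s)$.
Therefore
\[
I(X_1;Z|X_2)\le h(s)+(1-s-c)C_1,\qquad I(X_2;Z|X_1)\le h(s)+cC_2 .
\]
In a collision $Z$ contains no output, and in every other pair of modes one of
the inputs is constant. Hence $I(X_1;X_2|Z)=I(X_1;X_2|S_1,S_2)$, and the chain
rule gives $\Delta\le-I(S_1;S_2)$. It now suffices to show that
\[
2h(s)\le Cs/2+2I(S_1;S_2).
\]
If $s\ge e\delta^2$, this follows from $h(s)\le s\ln(e/s)\le Cs/4$. Otherwise
$w\ge2C\delta^2$. By \eqref{eq:wlog}, $w\le(1+s)/2\le0.6$, so that $h(w)\ge w$.
Also $2h(s)\le eC\delta^2/2\le w$. Consequently
$I(S_1;S_2)\ge h(w)-h(s)\ge h(s)$.
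\end{IEEEproof}

In the range \eqref{eq:corner}, announcing a rare change of mode gives away too
much information. Our main condition lets the observer hide such changes in the
noise. Define
\[
K\triangleq\frac1C\max_{j,x}D\big(V_j(\cdot|x)\|V_j(\cdot|0)\big).
\]
By \eqref{eq:golden}, $C_j\le KC$ for both $j$, so $K\ge1$. When $K<\infty$, set
\[
\nu\triangleq48K^2,\qquad\alpha\triangleq\frac\nu{1+\nu},\qquad
g\triangleq1-\max_{j}\max_{x\ne0}\frac{D_\alpha(V_j(\cdot|x)\|Q_j)}{C_j}.
\]
Since $D_\alpha\le D$, we have $0\le g\le1$. A noiseless link has $g=0$.

\begin{theorem}\label{thm:noise}
A TWC with conditionally independent outputs has $\cC=\cC_I=\cT$ if the
following three conditions hold:
\begin{itemize}
\item[(i)] $K<\infty$, $g>0$ and $C\ge48\ln(16K/g)$.
\item[(ii)] For $j=1,2$ and $Y\sim V_j(\cdot|0)$, the variance of
$\ln[V_j(Y|0)/Q_j(Y)]$ is at most $C^2/4$.
\item[(iii)] $\eta\le g/(96K)$.
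\end{itemize}
\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lem:db} with $\mu=47K$ and $\lambda=0$. Then
$1+\mu\le48K$ and $(1+\mu)\eta\le g/2\le1/2$. Put $\theta\triangleq e^{-C/48}$,
so that $\delta=\theta^6$. Condition (i) gives
\begin{equation}\label{eq:numbers}
g\ge16K\theta,\qquad C\ge96\ln4,\qquad
32K^2C\delta\le\tfrac18Ce^{-C/12}\le1 .
\end{equation}
By Lemma~\ref{lem:hard}, we need only treat distributions that satisfy
\eqref{eq:corner}. For these, $w\le\delta\le1/2$.

\emph{Step 1: The observer.}
For $x_1\ne0$, let $\tilde V(\cdot|x_1)$ attain the minimum in \eqref{eq:renyi}
for $V_1(\cdot|x_1)$ and $Q_1$. Let $Z=(F,G,U)$, where the three components are
conditionally independent given the inputs and are defined as follows.
\begin{itemize}
\item If user~2 listens, $F=Y_2$. If user~2 talks alone, $F$ is drawn afresh
from $V_1(\cdot|0)$. In a collision, $F$ is drawn afresh from
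$\tilde V(\cdot|X_1)$.
\item If user~1 listens, $G=1$. Otherwise $G$ is a fresh Bernoulli variable with
mean $f\triangleq e^{d_1-C_1}$.
\item If user~1 listens, $U=Y_1$. Otherwise $U$ is drawn afresh from
$V_2(\cdot|0)$.
\end{itemize}
Write $\hat F\triangleq(F,G)$ and
$\hat Q\triangleq Q_1\times\mathrm{Bernoulli}(f)$. Put $\rho\triangleq c/w$,
with $\rho=0$ if $w=0$. Finally, set
\begin{gather*}
t_1\triangleq\EE\big[S_1S_2\,D(\tilde V(\cdot|X_1)\|Q_1)\big],\qquad
t_2\triangleq\EE\big[S_1S_2\,D(\tilde V(\cdot|X_1)\|V_1(\cdot|X_1))\big],\\
D_0\triangleq D(P_{\hat F|X_2=0}\|\hat Q).
\end{gather*}
By \eqref{eq:renyi} and the definition of $g$,
\begin{equation}\label{eq:tilt}
t_1+\nu t_2\le(1-g)\,bC_1 .
\end{equation}

\emph{Step 2: Four information bounds.}
The divergence of $P_{\hat F|x_1,x_2}$ from $\hat Q$ equals
$d_1+\ln(1/f)=C_1$ if $x_1=0$. By \eqref{eq:kkt}, it is at most $C_1$ if user~1
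talks alone. Thus \eqref{eq:golden} gives
\begin{equation}\label{eq:b1}
I(X_1;\hat F|X_2)\le(1-b)C_1+t_1-(1-w)D_0 .
\end{equation}
Using instead the reference distributions $P_{\hat F|X_1,X_2=0}$ and
$V_2(\cdot|0)$, we get
\begin{equation}\label{eq:b2}
I(X_2;\hat F|X_1)\le t_2,\qquad I(X_2;U|X_1,\hat F)\le cKC .
\end{equation}
The conditional law of $U$ depends on $X_1$ only through $S_1$, and not at all
when $X_2=0$. Hence
\begin{equation}\label{eq:b3}
I(X_1;U|X_2,\hat F)\le wH(S_1|S_2=1)=wh(\rho).
\end{equation}
Apply the identity \eqref{eq:Delta} first to $\hat F$, and then to $U$ given
$\hat F$:
\begin{align}
\Delta&=I(X_2;\hat F|X_1)-I(X_2;\hat F)
+I(X_1;U|X_2,\hat F)-I(X_1;U|\hat F)\nonumber\\
&\le t_2-I(S_2;\hat F)+wh(\rho).\label{eq:b4}
\end{align}
Substitute \eqref{eq:b1}--\eqref{eq:b4} into $\Phi_\mu$. The coefficients of
$t_2$ and of $wh(\rho)$ are each at most $48K/C$, and $48K/C\le\nu/C_1$. By
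\eqref{eq:tilt} and $(1+\mu)\eta\le g/2$,
\begin{equation}\label{eq:master}
\Phi_\mu-1\le-\frac g2\,b+Kc+\frac{48K}C\,wh(\rho)
-\frac{47K}C\,I(S_2;\hat F)-\frac{D_0}{2KC}.
\end{equation}

\emph{Step 3: The case $\rho\le e\theta$.}
Here almost all transmissions of user~2 collide, and the first term dominates.
We have $h(\rho)\le e\theta C/48$, $b=w(1-\rho)$ and $c=w\rho$. By
\eqref{eq:master} and \eqref{eq:numbers},
\[
\Phi_\mu-1\le w\Big(-\frac g2+\frac{e\theta}2+2Ke\theta\Big)
\le w\Big(-\frac g2+7K\theta\Big)\le0 .
\]

\emph{Step 4: The case $\rho>e\theta$.}
Now $h(\rho)\le\rho C/48$, so \eqref{eq:master} gives
\begin{equation}\label{eq:informed}
\Phi_\mu-1\le2Kc-\frac{47K}C\,I(S_2;\hat F)-\frac{D_0}{2KC}.
\end{equation}
We test for silence of user~1 by the event
\[
\cE\triangleq\Big\{G=1,\ \ln\frac{V_1(F|0)}{Q_1(F)}\ge d_1-\frac C2\Big\}.
\]
It has $\hat Q(\cE)\le fe^{C/2-d_1}\le e^{-C/2}=\delta^4$. By (ii) and
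Cantelli's inequality, its probability is at least $1/2$ under every input pair
with $x_1=0$. Let $u\triangleq\Pr\{\cE|X_2=0\}$.

Suppose that $u\ge\delta$. Then \eqref{eq:event} gives
$D_0\ge\delta(3C/8-1)\ge\delta C/4$. By \eqref{eq:numbers} and
\eqref{eq:corner},
\[
\frac{D_0}{2KC}\ge\frac\delta{8K}\ge4KC\delta^2\ge2Kw\ge2Kc .
\]

Suppose instead that $u<\delta$. Then $\Pr\{\cE\}\le u+w\le2\delta$, whereas
$v\triangleq\Pr\{\cE|S_2=1\}\ge\rho/2>e\theta/2$. By \eqref{eq:event} and
\eqref{eq:numbers},
\[
I(S_2;\hat F)\ge wD(P_{\hat F|S_2=1}\|P_{\hat F})\ge wv\ln\frac v{2e\delta}
\ge\frac c2\Big(\frac{5C}{48}-\ln4\Big)\ge\frac{3cC}{64},
\]
and $47\cdot3/64>2$. In both cases the right side of \eqref{eq:informed} is
nonpositive, and Lemma~\ref{lem:db} applies.
\end{IEEEproof}

The second condition needs no noise and allows zeros in the transition matrices.
For identical links, Proposition~\ref{prop:shannon}(a) asks that silence be
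worth at most half the capacity. When $C$ is large, an exponentially small
shortfall from the full capacity is enough.

\begin{theorem}\label{thm:gap}
A half-duplex TWC with conditionally independent outputs has $\cC=\cC_I=\cT$ if
the following two conditions hold:
\begin{itemize}
\item[(i)] $C\ge64$.
\item[(ii)] $d_j\le(1-e^{-C/8})\,C_j$ for $j=1,2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lem:db} with $\mu=2$ and $\lambda=\delta/2$, where
$\delta=e^{-C/8}$. Since $-s/2\le\lambda(b-a)$, Lemma~\ref{lem:hard} leaves only
the distributions that satisfy \eqref{eq:corner}.

Let $Z=(E,F,U)$, where $E\triangleq\one\{S_1=0,S_2=1\}$ and $U$ is as in the
previous proof. This time $F=Y_2$ if user~2 listens, and $F$ is drawn afresh
from $V_1(\cdot|X_1)$ otherwise. Given $E=1$, the input $X_1$ is constant and
$F$ is independent of $(X_2,U)$. Given $E=0$, the variable $F$ is generated from
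$X_1$ alone, and $U$ is independent of $(X_1,X_2,F)$. Hence
\begin{align*}
I(X_1;Z|X_2)&\le H(E|X_2)+(1-a-c)C_1+ad_1,\\
I(X_2;Z|X_1)&\le H(E|X_1)+cC_2,\\
\Delta&\le I(X_1;X_2|E)-I(X_1;X_2)=H(E|X_1)+H(E|X_2)-h(c).
\end{align*}
Moreover, $H(E|X_1)\le(a+c)\,h\big(\frac c{a+c}\big)\le c\ln\frac{e(s+c)}c$, and
the last bound also holds for $H(E|X_2)$. By (ii),
\[
\Phi_2-1\le-\delta a+\frac\Gamma C,\qquad
\Gamma\triangleq6c\ln\frac{e(s+c)}c+2c\ln c,
\]
with $\Gamma=0$ if $c=0$.

If $c\ge s$, then $\Gamma\le2c\ln[(2e)^3c]\le0$, because
$c<2Ce^{-C/4}<(2e)^{-3}$. If $c<s$, then maximizing over $c$ and using
$s<e\delta^2$ gives
\[
\Gamma\le4c\ln\frac{(2es)^{3/2}}c\le\frac4e(2es)^{3/2}\le31\,\delta s .
\]
In both cases $\Phi_2-1\le-\delta a+\delta s/2=\lambda(b-a)$.
\end{IEEEproof}

For packet channels, the hypotheses reduce to simple properties of the two
underlying links.

\begin{theorem}\label{thm:packet}
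The $n$-packet channel has $\cC=\cC_I=\cT$ for all sufficiently large $n$ if
either of the following conditions holds:
\begin{itemize}
\item[(i)] All transition probabilities of $L_1$ and $L_2$ are positive.
\item[(ii)] For both $L_1$ and $L_2$, the Kuhn--Tucker inequality is strict at
the idle letter.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The capacity $C_j$ is $n$ times that of $L_j$, and $Q_j$ is a product
distribution. Since $D$ and $D_\alpha$ are additive, the numbers $K$, $\alpha$,
$g$ and $d_j/C_j$ do not depend on $n$. Also $\eta=0$. In case (ii),
Theorem~\ref{thm:gap} therefore applies for large $n$.

In case (i), $K$ is finite. For two distinct distributions of full support, the
likelihood ratio is not constant, so $D_\alpha<D$ by Jensen's inequality. For
two equal distributions, $D_\alpha=0$. With \eqref{eq:kkt}, this gives $g>0$.
The variance in Theorem~\ref{thm:noise}(ii) is linear in $n$, whereas $C^2$ is
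quadratic. Hence Theorem~\ref{thm:noise} applies for large $n$.
\end{IEEEproof}

Case (i) includes any finite constellation sent over Gaussian noise to a
quantizing receiver, provided the resulting link has positive capacity.

\section{Discussion and Examples}
\subsection{Comparison with Shannon's Bounds}
The conditions in \cite{Shannon,CVA,WSAL18} all imply $\cC_I=\cC_O$. We first
show that Theorem~\ref{thm:noise} reaches an open set of channels to which no
such condition can apply.

\begin{theorem}\label{thm:open}
For suitable finite alphabets, there is a nonempty open set of pairs
$(W_1,W_2)$ for which the TWC $W_1W_2$ satisfies $\cC_I=\cC\subsetneq\cC_O$.
\end{theorem}
\begin{IEEEproof}
Take the $n$-packet channel over two binary symmetric channels with crossover
probability in $(0,1/2)$. All its transition probabilities are positive, and
$d_j=C_j$. For large $n$, the hypotheses of Theorem~\ref{thm:noise} and
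Proposition~\ref{prop:shannon}(b) hold with strict inequalities. Capacity is
continuous in the channel, and so is the capacity-achieving output distribution,
since it is unique. Every quantity in these hypotheses is therefore continuous
on the set of positive channels, and the inequalities persist in a neighborhood.
\end{IEEEproof}

One might suspect that time division is optimal whenever it is optimal among
non-adaptive codes. The next result shows that this is false, and that the noise
in Theorem~\ref{thm:noise} is essential. Consider the half-duplex TWC with all
alphabets equal to $\{0,\dots,q-1\}$, in which a talking user receives $0$ and
both links are
\begin{equation}\label{eq:qsc}
V(y|x)=(1-p)\one\{y=x\}+p/q .
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $\gamma>0$ and let $p=q^{-\gamma}$ in \eqref{eq:qsc}. For all sufficiently
large $q$:
\begin{itemize}
\item[(a)] $\cC_I=\cT\ne\cC_O$.
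\item[(b)] If $\gamma<1/48$, then $\cC=\cT$.
\item[(c)] If $\gamma>5$, then $\cC\ne\cT$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The uniform input achieves capacity, $d_j=C=\ln q-O(p\ln q)$, and
$K\to1+\gamma$ as $q\to\infty$.

(a) Proposition~\ref{prop:shannon}(b) gives $\cC_O\ne\cT$. For a product input
satisfying \eqref{eq:wlog}, let
$\Sigma\triangleq[I(X_1;Y_2|X_2)+I(X_2;Y_1|X_1)]/C$. As in the proof of
Lemma~\ref{lem:hard}, $\Sigma\le1-s+2h(s)/C$, which is at most $1$ if
$s\ge e^{1-C/2}$. Otherwise $1-s-c\ge1/3$, and independence gives
$\pi\triangleq\Pr\{X_1=0\}\le a/(1-s-c)\le3s$. Then
$\Sigma\le(1-w)+\pi wK\le1$ for large $q$.

(b) The variance in Theorem~\ref{thm:noise}(ii) is at most $p\ln^2(q/p)$, which
tends to $0$. Since $1-\alpha$ tends to a positive limit, for large $q$ we have
\[
\sum_yV(y|x)^\alpha\ge1-p+\tfrac12\,p\,q^{1-\alpha}\ge1+p\ln^2q .
\]
Hence $gC\ge\ln(1+p\ln^2q)-O(p\ln q)\ge pC$. It follows that, for every fixed
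$\gamma>0$,
\begin{equation}\label{eq:gamma}
\ln(16K/g)\le(\gamma+o(1))\,C .
\end{equation}
Theorem~\ref{thm:noise} thus applies if $\gamma<1/48$.

(c) First let $p=0$. Use a frame of $N=2q+1$ slots, made up of one opening slot
and $q$ pairs of slots numbered $0,\dots,q-1$. User~1 holds $\Theta_1$, which
consists of a letter $\xi$ and $2(q-1)$ data letters. User~2 holds $\Theta_2$,
which consists of a pair of letters $\zeta$ and a nonzero letter $\zeta'$. All
of these are independent and uniform.

User~1 sends $\xi$ in the opening slot, listens during pair $\xi$, and sends its
data in the other pairs. If $\zeta\ne(0,0)$, user~2 listens in the opening slot,
sends $\zeta$ in the pair whose number it has heard, and listens elsewhere. If
$\zeta=(0,0)$, user~2 does not need to know its turn, since it would be silent
in that turn anyway. It then sends $\zeta'$ in the opening slot and listens for
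the rest of the frame.

User~1 always learns $\zeta$. It also learns $\zeta'$ when $\xi=0$ and
$\zeta=(0,0)$. Therefore
\[
I(\Theta_2;Y_1^N|\Theta_1)=2\ln q+q^{-3}\ln(q-1).
\]
User~2 learns all of $\Theta_1$ if $\zeta\ne(0,0)$. Otherwise it hears every
pair, and its only doubt is which silent pair is pair $\xi$. The number $B$ of
other silent pairs has mean $(q-1)/q^2$, so its uncertainty is at most
$\EE\ln(1+B)\le1/q$. Therefore
\[
I(\Theta_1;Y_2^N|\Theta_2)\ge(2q-1)\ln q-q^{-3}.
\]
The sum of the two informations is at least $N\ln q+q^{-3}(\ln(q-1)-1)$.

Now run the same strategies with $p=q^{-\gamma}$. The noisy and noiseless runs
can be coupled so that they differ with probability at most
$\tau\triangleq2Np$. By Fano's inequality, each information drops by at most
$h(\tau)+\tau N\ln q=O(q^{2-\gamma}\ln q)$. For $\gamma>5$ and large $q$, the
sum still exceeds $N\ln q\ge NC$. Finally, regard one frame as a single use of a
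memoryless TWC with inputs $\Theta_1$ and $\Theta_2$, as in
\cite[Sec.~15]{Shannon}. Shannon's inner bound for that channel yields an
achievable pair with $R_1+R_2>C$.
\end{IEEEproof}

\begin{remark}
Take $\gamma=5.5$ and $q$ large. Conditions (ii) and (iii) of
Theorem~\ref{thm:noise} hold, and $C\ge\frac16\ln(16K/g)$ by \eqref{eq:gamma}.
Yet time division is not optimal. Thus the factor $48$ in the inequality of
condition (i) cannot be replaced by $1/6$. We have not tried to optimize it.
\end{remark}

\subsection{Examples}
\begin{example}
Let each $L_j$ add noise modulo $q_j$, with a nonuniform noise distribution and
any idle letter. For all sufficiently large $n$, time division is optimal on the
$n$-packet channel \emph{if and only if} both noise distributions have full
support. Sufficiency is Theorem~\ref{thm:packet}(i). For necessity, take the
uniform input and replace the all-idle packet by the listening letter. This
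input achieves capacity and gives positive mass to $0$. If the noise on the
other link misses a value, the divergence in
Proposition~\ref{prop:shannon}(c) is infinite for some $x$, so $\cC_I\ne\cT$ for
every $n$. In either case $d_j=C_j$, and so $\cC_O\ne\cT$ for every $n$.

For two binary symmetric channels with crossover probability $0.1$, we have
$C>0.368\,n$ and $4.77<K<4.78$. The variance in Theorem~\ref{thm:noise}(ii) is
$n\sigma^2$, where $\sigma^2=0.09\ln^29\approx0.4345$. Tilting the noise toward
the uniform distribution increases this variance, so Taylor's formula gives
$gC\ge(1-\alpha)n\sigma^2/2$. Hence $g>5.3\times10^{-4}$ and
$48\ln(16K/g)<571$. Theorem~\ref{thm:noise} shows that $\cC=\cT$ for every
$n\ge1600$. In contrast, Proposition~\ref{prop:shannon}(c) shows that
$\cC\ne\cT$ for $n\le2$.
\end{example}

\begin{example}
Let each user have $q$ talking letters, which reach a listener without error.
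When both users listen, each independently receives one of these letters drawn
from a distribution $\omega$. A talking user receives pure noise. Shannon's
push-to-talk channel is the case $q=2$ with $\omega$ uniform.

Here $C=\ln q$ and $d_j=\ln q-H(\omega)$. By Proposition~\ref{prop:shannon},
Shannon's outer bound certifies time division exactly when
$H(\omega)\ge\frac12\ln q$. For $\ln q\ge64$, Theorem~\ref{thm:gap} shows that
time division is optimal as soon as $H(\omega)\ge q^{-1/8}\ln q$. Some idle
noise is needed, since Proposition~\ref{prop:shannon}(c) gives $\cC\ne\cT$ when
$H(\omega)=0$.
\end{example}

\section{Conclusions}
For TWCs with conditionally independent outputs, we gave two conditions under
which time division achieves the capacity region even when Shannon's bounds
differ. They settle all half-duplex channels with full-support links of positive
capacity and sufficiently long packets, and the first holds on an open set. An
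explicit adaptive code shows that the conclusion can fail when the noise is too
weak. Both conditions require a large capacity per channel use, so they do not
decide the case of small alphabets with switching at every symbol. That case
remains open, as does the location of the transition in Theorem~\ref{thm:sharp}.

\end{document}
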